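# On the Finite-Time Cost of the Trivial Representation in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $X$ contexts and $A$ arms, any set of representations becomes realizable once the tabular representation is added to it. Tirinzoni, Pirotta and Lazaric (2023) showed that this is asymptotically ruinous: every uniformly good algorithm must then pay the full tabular complexity. We determine how much of this obstruction is present at a finite horizon $T$. We prove an explicit instance-dependent lower bound for all algorithms whose regret is at most $B$ on every bounded reward function. For $B\gtrsim\sqrt{XAT}\log T$, we match it with a wrapper that can be placed around any algorithm. The bounds agree up to a constant factor and the complexity of a single context, and their leading constants agree in both limiting regimes. The cost of the guarantee is never more than $O(AT/B)$, a factor $X$ below what general model selection gives. In particular, one algorithm has regret $\widetilde O(\sqrt{dT}+\sqrt{AT/X})$ when a given $d$-dimensional representation is realizable, and the near-minimax regret $\widetilde O(\sqrt{XAT})$ when it is not.

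## 1 Introduction

In a contextual linear bandit, the mean reward $f(x,a)$ is linear in a feature vector $\phi(x,a)$. In representation learning, the learner holds a set $\Phi$ of candidate feature maps, and its guarantees require one of them to be realizable. With finitely many contexts and arms, this can be enforced by adding the *trivial* representation $\bar\phi$, which has one coordinate per context-arm pair. Tirinzoni et al. (2023, Proposition 5) proved that every uniformly good algorithm for $\Phi\cup\{\bar\phi\}$ has asymptotic regret at least $\sum_{x,a}2\log(T)/\Delta(x,a)$, where the sum ranges over pairs with positive gap $\Delta(x,a)$. In the limit, therefore, $\Phi$ is of no use.

Known finite-time results are also discouraging. Algorithms that adapt to misspecification (Foster et al., 2020; Krishnamurthy et al., 2021) incur an overhead linear in $T$. Testing linearity and reverting to UCB (Ghosh et al., 2017) relies on non-sparse deviations from the model. Corralling a linear and a tabular learner (Agarwal et al., 2017; Marinov and Zimmert, 2021) gives two regret bounds whose product is of order $XAT$, so keeping the tabular guarantee $\sqrt{XAT}$ removes all benefit of $\Phi$. For policy classes, Marinov and Zimmert (2021) show that this product is necessary when contexts are chosen adaptively. Their lower bounds for i.i.d. contexts use exponentially large context sets. The closest result to ours is that of Lattimore (2015), who showed that with a single context, favoring one arm forces a product of order $AT$.

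This leaves the following question:

*At a finite horizon, what must be paid to be protected against every representation in $\Phi$ being wrong?*

For algorithms with worst-case regret at most $B$, the answer is governed by

$$
\mathcal C_B(f):=\sum_{(x,a):\,\Delta(x,a)>0}\frac{2}{\Delta(x,a)}\log\Big(1+\frac{T\rho(x)\Delta(x,a)}{4eB}\Big),
$$

where $\rho$ is the context distribution. Our results are the following. **(1)** Every such algorithm has regret at least of order $\mathcal C_B(f)$, minus the complexity of one context. This is a non-asymptotic form of the bound of Tirinzoni et al. **(2)** Any algorithm can be given worst-case regret $B$ at additional cost $O(\mathcal C_B(f))$, so the lower bound is essentially the strongest possible. **(3)** Since $\mathcal C_B(f)\le AT/(2eB)$, a near-minimax tabular guarantee costs only $O(\sqrt{AT/X})$, which *decreases* with the number of contexts.

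Finally, we show that the saving requires sharing information across contexts, even though the tabular model treats them as unrelated problems.

## 2 Preliminaries

There are $X$ contexts and $A\ge2$ arms. In each of $T\ge 2$ rounds, a context $x_t$ is drawn independently from $\rho$. The learner picks an arm $a_t$ and observes a reward with law $\mathcal N(f(x_t,a_t),1)$. Algorithms may randomize and know $T$.

A set $\Phi$ of feature maps defines the class $\mathcal F_\Phi=\{\phi^\top\theta:\phi\in\Phi,\ \theta\in\mathbb R^{d_\phi}\}$. We write $\mathcal F_{\rm tab}$ for the set of all reward functions with values in $[0,1]$. For every $\Phi$, these are exactly the $[0,1]$-valued members of $\mathcal F_{\Phi\cup\{\bar\phi\}}$.

**Learning problem.** Let $\mu_x=\max_af(x,a)$ and $\Delta(x,a)=\mu_x-f(x,a)$. The expected regret of an algorithm $\mathfrak A$ is $R^{\mathfrak A}(f)=\mathbb E_f\sum_{t\le T}\Delta(x_t,a_t)$.

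**Definition 1 (Safety).** An algorithm $\mathfrak A$ is *$B$-safe* if $R^{\mathfrak A}(g)\le B$ for all $g\in\mathcal F_{\rm tab}$.

With uniform contexts and $T\ge XA$, safety requires $B=\Omega(\sqrt{XAT})$ (Tirinzoni et al., 2023, Lemma 3). Our lower bounds hold even if $\rho$ is known. Our algorithm does not know it.

**Notation.** Sums over $z=(x,a)$ range over pairs with $\Delta_z:=\Delta(x,a)>0$, and we assume there is at least one. We set

$$
w_z=\frac{T\rho(x)\Delta_z}{B},\qquad H(f)=\max_x\sum_{a:\,\Delta(x,a)>0}\frac1{\Delta(x,a)}.
$$

Thus $w_z$ is the regret of always playing $a$ in context $x$, in units of the budget $B$, and $H(f)$ is the complexity of the hardest single context. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

## 3 Finite-time Instance-dependent Lower Bound

**Theorem 1.** *Suppose that $\xi:=B^{-1/2}+AT/B^2\le1/9$, and let $\mathfrak A$ be $B$-safe. For every $f$ with values in $[0,1/2]$ and every $\kappa\in(0,1]$,*

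$$
R^{\mathfrak A}(f)\ \ge\ \frac{2(1-3\sqrt\xi)}{(1+\kappa)^2}\left(\sum_z\frac1{\Delta_z}\log\Big(1+\frac{\kappa w_z}{e}\Big)-H(f)\right).
$$

The proof is in Appendix A. The choice $\kappa=1$ gives $R^{\mathfrak A}(f)\ge(1-3\sqrt\xi)\big(\mathcal C_B(f)/4-H(f)/2\big)$. Some correction such as $H(f)$ is unavoidable: as all gaps tend to zero, every algorithm's regret vanishes, whereas $\mathcal C_B(f)$ does not.

The asymptotic argument modifies one pair at a time. At a finite horizon, a safe algorithm may ignore such an alternative, because missing it can cost less than $B$. We instead modify many under-explored contexts together. The resulting bound has two regimes.

**Case 1. $w_z\gg1$.** A mistake at $z$ alone would exceed the budget, so $z$ must be tested reliably. Taking $\kappa$ small, its cost is about $2\log(w_z)/\Delta_z$.

**Case 2. $w_z\ll1$.** Only mistakes in many contexts matter, and finding one of them is enough. Taking $\kappa=1$, the cost of $z$ is about $T\rho(x)/(2eB)$. This does not depend on the gap, and it is far below the cost $1/\Delta_z$ of a single informative test.

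**Remark 1.** The proof uses safety only at functions $f+(1+\kappa)\Delta\mathbb 1_S$, for sets $S$ of pairs. Each is linear in the representation $(f,\Delta\mathbb 1_S)$. Theorem 1 thus already holds for a family of two-dimensional representations that are all realizable for $f$, in the spirit of Proposition 3 of Tirinzoni et al. (2023).

### 3.1 Long-horizon Case

Fix $f$ and a full-support $\rho$, and let $B=T^\alpha$ with $\alpha\in(1/2,1)$. Sending $T\to\infty$ and then $\kappa\to0$ gives

$$
\liminf_{T\to\infty}\frac{R^{\mathfrak A}(f)}{\log T}\ge(1-\alpha)\sum_z\frac2{\Delta_z}.
$$

This recovers the bound of Tirinzoni et al. (2023), with the factor $1-\alpha$ that they note for algorithms with regret $O(T^\alpha)$.

### 3.2 The Bound Can Be Matched

**Theorem 2.** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $C_\varepsilon\sqrt{XAT}\log T\le B\le T$, and let $\mathfrak B$ be any algorithm. There is an algorithm $\mathfrak A$, using $\mathfrak B$ as a black box, that for every $\rho$ is $B$-safe and satisfies, for all $f\in\mathcal F_{\rm tab}$,*

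$$
R^{\mathfrak A}(f)\le(1+\varepsilon)\left(R^{\mathfrak B}(f)+\sum_z\frac1{\Delta_z}\min\Big\{(1+C_\varepsilon\Delta_z)\frac{w_z}{2e},\ 2\log(1+w_z)+C_\varepsilon\Big\}\right)+1.
$$

In particular, $R^{\mathfrak A}(f)\le2R^{\mathfrak B}(f)+C\,\mathcal C_B(f)+1$ for $\varepsilon=1$. The wrapper needs no regret bound for $\mathfrak B$, no stability property, and no access to $\Phi$.

The algorithm (Appendix B) follows $\mathfrak B$ while looking for evidence that $\mathfrak B$ has large regret. It has three phases.

- *Screening* gives each pair a small stake, of order $T\rho(x)/B$. The pair is played until it has lost its stake against the average reward of $\mathfrak B$. Better arms sometimes survive and raise an alarm.
- *Auditing* gives each context a random regret allowance and checks whether $\mathfrak B$ has exceeded it. This tests the *total* regret of $\mathfrak B$ while examining few contexts closely. Its cost is charged to the regret that screening has already certified.
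- *Fallback* discards $\mathfrak B$ and runs a tabular algorithm.

The random allowances adapt precision sampling (Andoni et al., 2011). Random checks of discarded arms also appear in switching bandits (Auer et al., 2019). The screening rule uses classical line-crossing tests (Robbins, 1970), combined over a geometric grid as in Howard et al. (2021).

Together, the two theorems identify the leading constant in both regimes.

**Corollary 1.** *Consider a sequence of problems in which $f$ has values in $[0,1/2]$, $B\le T$, $B/(\sqrt{XAT}\log T)\to\infty$ and $H(f)=o(\mathcal C_B(f))$. Suppose that either*

1. *$\min_zw_z\to\infty$, or*
2. *$\max_zw_z\to0$ and $\max_z\Delta_z\to0$.*

*Then the infimum of $R^{\mathfrak A}(f)$ over $B$-safe algorithms is $(1+o(1))\,\mathcal C_B(f)$. This value is attained by wrapping any $\mathfrak B$ with $R^{\mathfrak B}(f)=o(\mathcal C_B(f))$.*

## 4 Complexity of Adding the Trivial Representation

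### 4.1 The tabular complexity is reached only at very long horizons

Let $\rho$ be uniform, and let each context have $A-1$ arms of gap $\Delta$. Then

$$
\mathcal C_B(f)=\frac{2X(A-1)}{\Delta}\log\Big(1+\frac{T\Delta}{4eXB}\Big).
$$

Without prior knowledge, regret $\Omega(XA/\Delta)$ is unavoidable on some such instance already at $T\asymp XA/\Delta^2$. In contrast, for the near-minimax budget $B=C\sqrt{XAT}\log T$, we have $\mathcal C_B(f)=o(XA/\Delta)$ whenever $T=o(X^3A/\Delta^2)$. The cost of safety therefore reaches the tabular level only at horizons at least $X^2$ times longer.

### 4.2 Treating the contexts separately is $X$ times more expensive

Call an algorithm *separable* if its choice in context $x$ depends only on earlier rounds with context $x$ and on independent randomness.

**Proposition 1.** *Let $\rho$ be uniform, $10\sqrt{XAT}\le B\le T/(4e)$, and $f(x,a)=(2eB/T)\mathbb 1\{a=1\}$. Every separable $B$-safe algorithm satisfies*

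$$
R^{\mathfrak A}(f)\ge\frac{X(A-1)T}{16eB}.
$$

When Theorem 2 applies, wrapping the algorithm that always plays arm 1 gives regret $O(AT/B)$ on the same instance. This resembles Stein's phenomenon (James and Stein, 1961), where coupling unrelated estimation problems makes the risk at a guessed parameter independent of their number.

## 5 Worst-case Regret

**Corollary 2.** *Let $C\sqrt{XAT}\log T\le B\le T/(2e)$, for a sufficiently large $C$.*

1. *For any $\Phi$, if some algorithm has regret at most $R_\Phi$ on $\mathcal F_\Phi\cap\mathcal F_{\rm tab}$, then some $B$-safe algorithm has regret at most $2R_\Phi+CAT/B$ on this class.*
2. *For every $\rho$ and the one-dimensional representation $\phi(x,a)=\mathbb 1\{a=1\}$, every $B$-safe algorithm has regret at least $(1-3\sqrt\xi)(A-1)T/(2eB)$ at $f=(eB/T)\phi$.*

The trade-off between the two guarantees is thus of order $AT$ for every number of contexts.

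For a $d$-dimensional representation with bounded features and parameter, $R_\Phi=\widetilde O(\sqrt{dT})$ is achievable (Li et al., 2019). Hence a single algorithm has regret

$$
\widetilde O\big(\sqrt{dT}\big)+O\big(\sqrt{AT/X}\big)\ \text{ if the representation is realizable},\qquad O\big(\sqrt{XAT}\log T\big)\ \text{ always}.
$$

When $X\ge A/d$, adding the trivial representation leaves the linear bandit rate unchanged.

## 6 Discussion

We draw two conclusions. **1)** The asymptotic cost of the trivial representation has an explicit finite-time counterpart, $\mathcal C_B(f)$, which is attainable around any algorithm. **2)** This cost can be polynomially smaller than the asymptotic theory suggests, because a model can be checked on a few random contexts.

Several refinements remain open. We have not covered budgets between $\sqrt{XAT}$ and $\sqrt{XAT}\log T$, or unknown horizons. Outside the regimes of Corollary 1, our bounds agree only up to a constant factor and the term $H(f)$.

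## Appendix A: Lower Bound

Known facts (F1)–(F4) are stated in Appendix D.

### A.1 Modifying Many Contexts

A *transversal* is a set $S$ of suboptimal pairs containing at most one pair per context. Let $R_S(\cdot)$ be the expected regret accumulated in the contexts that occur in $S$. Let $N(x)$ and $N(x,a)$ count visits up to time $T$, and put $\eta_z=\mathbb E_fN(z)$. Gaps always refer to $f$.

**Lemma 1.** *Let $S$ be a transversal, $\kappa\in(0,1]$, $g=f+(1+\kappa)\Delta\mathbb 1_S$, and $v=\kappa T\sum_{(x,a)\in S}\rho(x)\Delta(x,a)$. Suppose that $B$ and $\xi\le 1/9$ are positive numbers with $R_S(g)\le B$, $v\ge eB$ and $B^{-1/2}+R_S(f)/B\le\xi$. Then*

$$
\frac{(1+\kappa)^2}{2}\sum_{z\in S}\eta_z\Delta_z^2\ \ge\ (1-3\sqrt\xi)\log(v/B).
$$

*Proof.* Define

$$
M_0=\kappa\sum_{(x,a)\in S}\Delta(x,a)N(x),\qquad M_1=\kappa\sum_{z\in S}\Delta_zN(z),\qquad Z=\min\Big\{1,\frac{M_0-M_1}{v}\Big\}\in[0,1].
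$$

If $(x,a)\in S$, then under $g$ every other arm in context $x$ is worse than $a$ by at least $\kappa\Delta(x,a)$. Hence $\mathbb E_gZ\le R_S(g)/v\le B/v$.

The variable $M_0$ is a sum of independent $[0,1]$-valued terms and has mean $v$, so its variance is at most $v$. Also $\mathbb E_fM_1\le R_S(f)$. Therefore $\mathbb E_f(1-Z)\le(\sqrt v+R_S(f))/v\le\xi$.

Let $h$ be the binary entropy. By (F1) and $\mathrm{kl}(p,q)\ge p\log(1/q)-h(p)$, the left side of the claim is at least $(1-\xi)\log(v/B)-h(\xi)$. Conclude using $\log(v/B)\ge1$ and $\xi+h(\xi)\le2\xi+\xi\log(1/\xi)\le3\sqrt\xi$. ∎

### A.2 Proof of Theorem 1

The claimed bound is at most $AT/B$, so we may assume $R^{\mathfrak A}(f)\le AT/B$. Set

$$
c=1-3\sqrt\xi,\qquad y_z=\kappa w_z/e,\qquad k_z=\tfrac12(1+\kappa)^2\eta_z\Delta_z^2.
$$

The alternatives of Lemma 1 lie in $\mathcal F_{\rm tab}$. Thus every transversal $S$ with $\sum_Sy_z\ge1$ satisfies

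$$
\sum_{z\in S}k_z\ge c\log\Big(e\sum_{z\in S}y_z\Big).\tag{1}
$$

Call $z$ *neglected* if $k_z<c\log(1+y_z)$. In each context that has a neglected pair, choose one with the largest gap. These pairs form a transversal $S^\star$. We claim that $\sum_{S^\star}y_z<1$.

Suppose not. Order $S^\star$ arbitrarily, and let $S$ be its shortest prefix with total weight at least 1. Let $y$ be the last weight in $S$, and let $p<1$ be the sum of the others. Then

$$
\prod_{z\in S}(1+y_z)\le e^p(1+y)\le e(p+y).
$$

The last inequality holds at $y=1-p$ because $2-p\le e^{1-p}$, and its right side grows faster in $y$. Since all pairs in $S$ are neglected, this contradicts (1).

By the claim and $\log(1+y)\le y$,

$$
\sum_{z\text{ neglected}}\frac{\log(1+y_z)}{\Delta_z}\le H(f)\sum_{z\in S^\star}y_z\le H(f).
$$

Every other pair satisfies $\eta_z\Delta_z\ge 2c\log(1+y_z)/\big((1+\kappa)^2\Delta_z\big)$. Summing over these pairs proves the theorem. ∎

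## Appendix B: Upper Bound (Proof of Theorem 2)

Fix $\gamma\in(0,1/100]$ and let $\Lambda=20\log T$. For a large absolute constant $C_0$, assume

$$
C_0\gamma^{-3}\Lambda\sqrt{XAT}\le B\le T.\tag{2}
$$

This implies $\sqrt{XA/T}\le\gamma^3/(C_0\Lambda)$. Constants hidden in $O(\cdot)$ are absolute. We prove the regret bound with a factor $1+O(\gamma)$ and safety at level $(1+O(\gamma))B$, and rescale at the end.

### B.1 A Sequential Index

Let $\psi(y)=y$ on $[0,1]$ and $\psi(y)=1+\log y$ for $y\ge1$. This function is increasing and concave with $\psi(0)=0$, hence subadditive. It satisfies $1+\log y\le\psi(y)\le y$.

**Lemma 2.** *For every stake $b>0$, there is a randomized rule that turns i.i.d. $\mathcal N(\mu,1)$ observations, with $\mu$ unknown, into indices $I_0\ge I_1\ge\cdots$ in $[-\infty,\infty]$. The index $I_m$ uses only the first $m$ observations, and for all $\delta,\Delta\in(0,1]$,*

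$$
\mathbb P(\exists m:I_m\le\mu-\delta)\le\exp\big(-\psi((1-4\gamma)2b\delta)\big),\tag{3}
$$

$$
\Delta\,\mathbb E\,\#\{m\ge0:I_m>\mu+\Delta\}\le\min\Big\{b\Big(1+\frac\Delta\gamma\Big),\ \frac{2(1+\gamma)^2\log(1+b\Delta)+C_\gamma}{\Delta}\Big\}.\tag{4}
$$

*Proof.* Interpolate the partial sums of the observations with independent Brownian bridges. This gives a Brownian motion $W(t)$ with drift $\mu$. For $c>0$ and $\lambda\ge0$, define

$$
J_m(c,\lambda)=\lambda+\min_{0<t\le m}\frac{W(t)+c}{t},\qquad J_0(c,\lambda)=\infty.
$$

By (F2), where the second statement requires $\Delta>\lambda$,

$$
\mathbb P(\exists m:J_m\le\mu-\delta)=e^{-2c(\delta+\lambda)},\qquad\mathbb E\,\#\{m:J_m>\mu+\Delta\}\le\frac{c}{\Delta-\lambda}+1.\tag{5}
$$

Write $y=2b\delta$.

**Case 1: $b\le\gamma$.** With probability $b/\gamma$, use $I=J(\gamma,0)$. Otherwise set $I\equiv-\infty$. The index stays above $\mu-\delta$ with probability

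$$
(b/\gamma)(1-e^{-2\gamma\delta})\ge(1-\gamma)y,
$$

which gives (3). The left side of (4) is at most $b(1+\Delta/\gamma)\le2/\Delta$, which gives (4).

**Case 2: $b>\gamma$.** For $j\ge0$, set

$$
\theta_j=(1+\gamma)^j,\qquad\lambda_j=\frac{\theta_j}{2b},\qquad c_j=\frac{(1+\gamma)\log\theta_j+D}{2\lambda_j},\qquad D=\log\Big(\frac1\gamma\sum_{i\ge0}\theta_i^{-\gamma}\Big)\ge1.
$$

Let $I$ be the minimum of $J(b,0)$ and the finitely many $J(c_j,\lambda_j)$ with $\lambda_j\le1$.

Since $2c_j\lambda_j\ge1$, we have $2c_j\delta\ge y/\theta_j$. The probability $q$ that some $J(c_j,\lambda_j)$ reaches $\mu-\delta$ therefore satisfies

$$
q\le\sum_je^{-D}\theta_j^{-1-\gamma}e^{-y/\theta_j}\le\frac{\gamma}{\max\{1,y\}},
$$

where we used $e^{-y/\theta_j}\le\theta_j/\max\{1,y\}$. By (F3), the left side of (3) is at most $e^{-y}+q(1-e^{-y})$.

- For $y\le2$, this is at most $e^{-y}(1+4\gamma y)\le e^{-(1-4\gamma)y}$.
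- For $y\ge2$, it is at most $(2e^{-2}+\gamma)/y\le1/(ey)=e^{-\psi(y)}$.

This proves (3).

Using $J(b,0)$ alone, the left side of (4) is at most $b+\Delta$. This gives the first bound in (4), and also the second when $b\Delta<1$. If $b\Delta\ge1$, choose $j$ with $\Delta/(2+2\gamma)<\lambda_j\le\Delta/2$. Then $\theta_j\le b\Delta$ and

$$
\frac{c_j}{\Delta-\lambda_j}\le\frac{2(1+\gamma)\big((1+\gamma)\log(b\Delta)+D\big)}{\Delta^2}.
$$

The second bound follows from (5). ∎

### B.2 The Algorithm

Set

$$
n_0=\lceil A\Lambda/\gamma^3\rceil,\qquad G(n)=\gamma^{-1}\sqrt{A\Lambda n},\qquad\beta_1=\gamma^2B/X,\qquad\beta_2=\gamma B/\Lambda.
$$

The algorithm starts in the screening phase. Until fallback, each round is independently declared a *probe round* with probability $\gamma$, and a *base round* otherwise.

**Base rounds.** The algorithm $\mathfrak B$ acts and is updated. Over the first $s$ base rounds, let $n_x(s)$ be the number of visits to $x$ and $Y_x(s)$ the reward collected there. Put $Y(s)=\sum_xY_x(s)$. After base round $t$, a *monitor* starts the fallback if

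$$
\frac ts\Big(Y(s)-2\sqrt{\Lambda s}\Big)-Y(t)>\gamma B\quad\text{for some }s\le t.
$$

**Levels.** Each context has an allowance $\tau_x$. During screening, $\tau_x=\beta_1$. During the audit, the $\tau_x$ are independent exponential variables of mean $\beta_2$, drawn once. Every past base time $s$ with $n=n_x(s)\ge n_0$, including times in the previous phase, defines a level

$$
L_x(s)=\frac{Y_x(s)+\tau_x+2G(n)}{n}.
$$

**Scores.** Suppose $(x,a)$ has been probed $m$ times in the current phase, with average reward $\hat f$. Let $U=\min\{1,\hat f+\sqrt{\Lambda/m}\}$, with $U=1$ if $m=0$.

During the audit, the *score* of the pair is $U$. During screening it is $\min\{U,I_m\}$. Here $I$ is an independent copy of the index of Lemma 2, computed from the pair's probes, with stake

$$
b_x=\frac{T\hat\rho_x}{2eB},\qquad\hat\rho_x=\frac{n_0}{\min\{s:n_x(s)=n_0\}}.
$$

Arm $a$ *contests* time $s$ in context $x$ if its score exceeds $L_x(s)$.

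**Probe rounds.** On seeing context $x$, apply the first applicable rule.

1. If some arm contests some $s$ and has $m\ge\gamma n_x(s)/(8A)$, raise an *alarm* and imitate $\mathfrak B$ for this round. The alarm moves screening to the audit, or the audit to fallback.
2. If some arm contests some time, *probe* (play) a contesting arm with the smallest $m$. Call one time that it contests the *witness* of the probe.
3. Imitate $\mathfrak B$.

To imitate $\mathfrak B$ is to play the arm chosen by a copy of $\mathfrak B$ in its current state, without updating $\mathfrak B$.

**Fallback.** Start a fresh copy of the algorithm of (F4) in every context. By Cauchy–Schwarz and (2), the expected regret from then on is at most $C\sqrt{XAT}\le\gamma\beta_2$.

### B.3 The Good Event

Generate the following objects in advance and independently:

- a run of $\mathfrak B$ for $T$ rounds, called the *tape*, which supplies the base rounds;
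- an infinite sequence of round types and probe-round contexts;
- the probe rewards and index randomness of each pair in each phase;
- the audit allowances.

Let $r_x(s)$ be the sum of the gaps played in context $x$ during the first $s$ rounds of the tape, and let $r=\sum_xr_x$. Then $\mathbb E\,r(T)=R^{\mathfrak B}(f)$. Let $\sigma\le T$ be the number of base rounds actually played, and let $V=\sum_x\rho(x)\mu_x$.

Let $\mathcal E$ be the event that the following hold for all contexts, arms and $s,s',m\le T$.

- **(E1)** $|Y_x(s)-n_x(s)\mu_x+r_x(s)|\le\sqrt{\Lambda n_x(s)}$ and $|Y(s)-sV+r(s)|\le\sqrt{\Lambda s}$.
- **(E2)** $|n_x(s)-s\rho(x)|\le\sqrt{\Lambda s\rho(x)}+\Lambda$.
- **(E3)** In each phase, the average of the first $m$ probe rewards of $(x,a)$ is within $\sqrt{\Lambda/m}$ of $f(x,a)$.
- **(E4)** The $s$ rounds following base round $s'$ include at least $\gamma s\rho(x)/2-\Lambda$ probe rounds with context $x$.

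Since $XA\le T$, these amount to at most $6T^3$ inequalities, where the first part of (E1) is indexed by the value of $n_x(s)$. Each fails with probability at most $2T^{-8}$, by the sub-Gaussian, Bernstein and Chernoff bounds. Hence $\mathbb P(\mathcal E^c)\le T^{-2}$.

Call the tape *good* if (E1) and (E2) hold. The right side of (E2) is at most $\gamma s\rho(x)/2+\gamma^2n_0$. So, on a good tape, whenever $n=n_x(s)\ge n_0$,

$$
(1-\gamma)\rho(x)\le n/s\le(1+\gamma)\rho(x),\tag{6}
$$

$$
\tau_x-r_x(s)+G(n)\ \le\ n\big(L_x(s)-\mu_x\big)\ \le\ \tau_x-r_x(s)+3G(n).\tag{7}
$$

Call a probe with witness $s$ *charged* if $r_x(s)\ge\big(\tau_x+G(n_x(s))\big)/2$, and *routine* otherwise.

**Lemma 3.** *On $\mathcal E$:*

*(a) An alarm in context $x$ implies $r_x(\sigma)>\tau_x$.*

*(b) The charged probes of each phase have total regret at most $5\gamma r(\sigma)$.*

*(c) At a routine probe in context $x$, the score exceeds $\mu_x+\tau_x/(2n_x(T))$.*

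*(d) The monitor fires only if $r(\sigma)>\gamma B$. Moreover, for all $s\le T$,*

$$
r(\sigma)\le1+\gamma B+\max\{1,\sigma/s\}\big(r(s)+4\sqrt{\Lambda T}\big).
$$

*Proof.* In (a)–(c), let $s$ be the contested time and $n=n_x(s)$.

(a) Since $m\ge\gamma n/(8A)$, we have $2\sqrt{\Lambda/m}\le\sqrt{32\gamma}\,G(n)/n\le G(n)/n$. Hence $L_x(s)<U\le\mu_x+G(n)/n$. Now apply (7).

(b) Consider the last charged probe of $(x,a)$ in the phase. It has $m<\gamma n/(8A)$ predecessors. If $m\ge1$, then

$$
f(x,a)+2\sqrt{\Lambda/m}\ge U>L_x(s)\ge\mu_x-r_x(s)/n.
$$

Thus, also when $m=0$,

$$
(m+1)\Delta(x,a)\le1+2\sqrt{\Lambda m}+m\,r_x(s)/n.
$$

Each of the first two terms is at most $\sqrt{\Lambda n/A}=\gamma G(n)/A\le2\gamma r_x(s)/A$. The total is therefore at most $5\gamma r_x(\sigma)/A$. Sum over pairs.

(c) This follows from (7) and $n\le n_x(T)$.

(d) For $s\le t$, (E1) shows that $\frac tsY(s)-Y(t)$ is within $2\frac ts\sqrt{\Lambda s}$ of $r(t)-\frac tsr(s)$. Firing at time $t$ thus implies $r(t)>\gamma B$. Not firing implies

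$$
r(t)\le\gamma B+\frac ts\big(r(s)+4\sqrt{\Lambda s}\big).
$$

Apply this with $t=\sigma-1$ if $\sigma>s$. Otherwise use that $r$ is nondecreasing. ∎

### B.4 Comparison with the Base Algorithm

Consider a round before fallback. Given the past, let $\bar\Delta$ be the expected gap of $\mathfrak B$ on a fresh context. This round contributes $(1-\gamma)\bar\Delta$ to the expected base regret, and at most $\gamma\bar\Delta$ to the expected imitation regret. Imitation therefore costs at most $\frac\gamma{1-\gamma}\mathbb E\,r(\sigma)$ in total. With Lemma 3(b),

$$
R^{\mathfrak A}(f)\le(1+O(\gamma))\,\mathbb E\,r(\sigma)+Q_1+Q_2+Q_3+1.\tag{8}
$$

Here $Q_1$ and $Q_2$ are the expected regrets, on $\mathcal E$, of the routine probes in screening and in the audit. Also $Q_3=\gamma\beta_2\,\mathbb P(\mathcal E,\text{ fallback})$. The final 1 covers $\mathcal E^c$.

**Screening.** Condition on a good tape, which fixes the stakes. By Lemma 3(c), a routine probe of $z$ requires $I_m>f(z)+\Delta_z$. By (6), $b_x\Delta_z\le(1+\gamma)w_z/(2e)\le w_z$. Therefore (4) gives

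$$
Q_1\le(1+\gamma)^2\sum_z\frac1{\Delta_z}\min\Big\{\Big(1+\frac{\Delta_z}{\gamma}\Big)\frac{w_z}{2e},\ 2\log(1+w_z)+C_\gamma\Big\}.\tag{9}
$$

In particular, $Q_1\le AT/(\gamma B)\le\gamma B$.

**Audit.** Condition on the tape. For a context with $n_x(T)>0$, let $u=\tau_x/(2n_x(T))$, which has density at most $2n_x(T)/\beta_2$.

If $u\ge1$, there are no routine probes in context $x$, because $U\le1$. Otherwise, by Lemma 3(c) and (E3), each suboptimal pair $z$ in context $x$ has at most $1+4\Lambda/(\Delta_z+u)^2$ of them. The expected value of the resulting bound on the regret of $z$ is at most

$$
\frac{2n_x(T)}{\beta_2}\int_0^1\Delta_z\Big(1+\frac{4\Lambda}{(\Delta_z+u)^2}\Big)du\le\frac{10\Lambda n_x(T)}{\beta_2}.
$$

The sum over pairs is at most $10\Lambda AT/\beta_2\le\gamma\beta_1$, by (2).

By Lemma 3(a), on $\mathcal E$ the audit starts only if $r(T)>\beta_1$. This event is determined by the tape. Markov's inequality gives

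$$
Q_2\le\gamma\beta_1\,\mathbb P(r(T)>\beta_1)\le\gamma\min\{R^{\mathfrak B}(f),B\}.\tag{10}
$$

**Fallback.** On $\mathcal E$, fallback requires that some audit allowance satisfies $\tau_x<r_x(T)$, or that $r(T)>\gamma B\ge\beta_2$. Given the tape, each possibility has probability at most $r(T)/\beta_2$. Hence

$$
Q_3\le2\gamma\min\{R^{\mathfrak B}(f),B\}.\tag{11}
$$

Since $\mathbb E\,r(\sigma)\le R^{\mathfrak B}(f)$, (8)–(11) prove the regret bound of Theorem 2 with a factor $1+O(\gamma)$.

### B.5 Safety

By (8)–(11), it suffices to show that $\mathbb E\,r(\sigma)\le(1+O(\gamma))B$.

Condition on a good tape. If $r(T)<\gamma B$, then $r(\sigma)<\gamma B$. Otherwise, let $s_1$ be the first time with $r(s_1)\ge\gamma B$, and put

$$
r_1=r(s_1)\le\gamma B+1,\qquad n_x=n_x(s_1),\qquad\tilde r_x=\big(r_x(s_1)-3G(n_x)-n_0\big)_+.
$$

By Cauchy–Schwarz and (2),

$$
\sum_x\tilde r_x\ge r_1-3\gamma^{-1}\sqrt{XA\Lambda T}-Xn_0\ge r_1-\gamma^2B\ge(1-\gamma)r_1.\tag{12}
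$$

If $\tilde r_x>0$, then $n_x>n_0$, and (7) gives, in either phase,

$$
L_x(s_1)\le\mu_x-(\tilde r_x-\tau_x)/n_x.\tag{13}
$$

**Two detection events.** Fix an optimal arm $a_x$ in each context. Let $\delta_x=(\tilde r_x-\beta_1)_+/n_x\in[0,1]$, with $0/0=0$.

Let $D_1$ be the event that, for some $x$ with $\delta_x>0$, the screening index of $(x,a_x)$ stays above $\mu_x-\delta_x$ forever. By (12), $\sum_xn_x\delta_x\ge(1-2\gamma)r_1$. By (6), $\hat\rho_x\ge(1-2\gamma)n_x/s_1$ whenever $\delta_x>0$. Thus

$$
\sum_x2b_x\delta_x\ge(1-2\gamma)^2\,\frac{Tr_1}{eBs_1}.
$$

Given the tape, the indices are independent. By (3), the subadditivity of $\psi$, and $\psi(y)\ge1+\log y$,

$$
\mathbb P(D_1^c\mid\text{tape})\le\frac{1}{e(1-4\gamma)\sum_x2b_x\delta_x}\le(1+O(\gamma))\frac{Bs_1}{Tr_1}.\tag{14}
$$

Let $D_2$ be the event that some audit allowance satisfies $\tau_x<\tilde r_x$. By (12),

$$
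\mathbb P(D_2^c\mid\text{tape})=\exp\Big(-\sum_x\tilde r_x/\beta_2\Big)\le e^{-\Lambda/2}\le1/T.\tag{15}
$$

**Claim: $\sigma<3s_1$ on $\mathcal E\cap D_1\cap D_2$.** Suppose that $\sigma\ge3s_1$. On $\mathcal E$, the pair $(x,a_x)$ always has $U\ge\mu_x$. By (13), each of the two phases therefore has a context $x$ in which $a_x$ contests $s_1$ at all times of that phase after base round $s_1$.

Consider a probe round with this context at such a time. Unless it raises an alarm, $a_x$ has fewer than $\gamma n_x/(8A)$ probes, and hence so does the arm that is probed. This can happen at most $\gamma n_x/8+A<\gamma n_x/4$ times in the phase.

By (E4) and (6), for each $j\in\{1,2\}$ there are at least $\gamma n_x/4$ probe rounds with context $x$ between base rounds $js_1$ and $(j+1)s_1$. So screening ends before base round $2s_1$, and the audit ends before base round $3s_1$. This contradicts $\sigma\ge3s_1$ and proves the claim.

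**Conclusion.** By (2), $4\sqrt{\Lambda T}\le\gamma r_1$. Apply Lemma 3(d) with $s=s_1$. On $\mathcal E$, it gives $r(\sigma)=O(\gamma)B$ when $\sigma<3s_1$, and in all cases

$$
r(\sigma)\le O(\gamma)B+(1+\gamma)Tr_1/s_1.
$$

Using the claim, (14), (15) and $r_1\le s_1$, we obtain

$$
\mathbb E[r(\sigma)\mathbb 1_{\mathcal E}\mid\text{tape}]\le O(\gamma)B+(1+\gamma)\frac{Tr_1}{s_1}\Big((1+O(\gamma))\frac{Bs_1}{Tr_1}+\frac1T\Big)\le(1+O(\gamma))B.
$$

The event $\mathcal E^c$ adds at most $1/T$. The algorithm is therefore $(1+C\gamma)B$-safe.

Finally, take $\gamma$ to be a sufficiently small multiple of $\varepsilon$, and run the algorithm with budget $B/(1+C\gamma)$. It is then $B$-safe, and the right side of (9) grows by a factor of at most $1+C\gamma$. ∎

## Appendix C: Proofs of Proposition 1 and Corollaries 1–2

### C.1 Proof of Proposition 1

For a separable algorithm, the expected regret $R_x$ in context $x$ depends only on the mean rewards in that context. These can be chosen separately in each context, so safety gives $\sum_x\sup_gR_x(g)\le B$. At least $X/2$ contexts therefore satisfy $\sup_gR_x(g)\le B':=2B/X$.

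Fix such a context, and let $\Delta=2eB/T\le1/2$. We show that $R_x(f)\ge(A-1)T/(8eB)$, and we may assume $R_x(f)\le AT/B$.

The hypotheses give $B'\ge200AT/B\ge1600e$ and $R_x(f)/B'\le1/200$. So Lemma 1 applies with budget $B'$, $\xi=1/36$, $\kappa=1$ and $S=\{(x,a)\}$ for any $a\ne1$, since $v=T\Delta/X=eB'$. It yields $2\Delta^2\eta_{(x,a)}\ge1/2$. Hence $R_x(f)\ge(A-1)/(4\Delta)$, as required. Sum over these contexts. ∎

### C.2 Proof of Corollary 1

The hypotheses give $\xi\to0$. They also give $\mathcal C_B(f)\to\infty$, because $H(f)\ge2$.

For the lower bound in the first case, apply Theorem 1 with fixed $\kappa$. The ratio $\log(1+\kappa w_z/e)/\log(1+w_z/(4e))$ tends to 1 uniformly in $z$. Then let $\kappa\to0$. In the second case take $\kappa=1$, and note that both $\frac12\log(1+w_z/e)$ and $2\log(1+w_z/(4e))$ equal $(1+o(1))w_z/(2e)$.

For the upper bound, fix $\varepsilon$. In both cases the sum in Theorem 2 is at most $(1+o(1))\mathcal C_B(f)$. Now let $\varepsilon\to0$ slowly. A suitable $\mathfrak B$ always exists, namely the one that plays an optimal policy of $f$. ∎

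### C.3 Proof of Corollary 2

The first statement is Theorem 2 with $\varepsilon=1$, together with $\sum_zw_z/\Delta_z\le AT/B$ and $1\le AT/B$.

For the second, we may assume $R^{\mathfrak A}(f)\le AT/B$. Let $\Delta=eB/T\le1/2$. For each $a\ne1$, apply Lemma 1 with $\kappa=1$ to the transversal that contains arm $a$ in every context. Here $v=eB$, so $2\Delta^2\sum_x\eta_{(x,a)}\ge1-3\sqrt\xi$. Divide by $2\Delta$ and sum over $a$. ∎

## Appendix D: Useful Known Results

**(F1)** (Garivier et al., 2019, Lemma 1, with the chain rule.) For any algorithm and any $[0,1]$-valued function $Z$ of the history,

$$
\tfrac12\sum_{x,a}\mathbb E_f[N(x,a)]\,\big(f(x,a)-g(x,a)\big)^2\ge\mathrm{kl}(\mathbb E_fZ,\mathbb E_gZ),
$$

where $\mathrm{kl}$ is the Bernoulli relative entropy.

**(F2)** Let $c,\nu>0$. A unit-variance Brownian motion started at 0 with drift $\nu$ hits $-c$ with probability $e^{-2c\nu}$. With drift $-\nu$, it hits $-c$ after expected time $c/\nu$.

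**(F3)** (Harris, 1960.) Increasing events of independent real random variables are nonnegatively correlated. Applying this to increments on dyadic grids and passing to the limit, the same holds for two events that each require a Brownian path to stay above a finite family of lines with negative intercepts.

**(F4)** (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1.) With $A$ arms, 1-sub-Gaussian noise and known horizon $n$, MOSS has expected regret at most $39\sqrt{An}+\sum_a\Delta_a$. For gaps at most 1, the doubling trick gives an algorithm with expected regret at most $C\sqrt{An}$ for every $n$.
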